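# Bandits with Guaranteed Revenue per Arm: The Exponential Limit of Long-Term Regret and Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with guaranteed revenue per arm, each arm must collect a prescribed expected reward, and the remaining pulls should go to the best arm. For the *long-term* (in-expectation) metrics, Baudry et al. (2024) obtained constant excess regret and vanishing violation. We determine how far this can be improved as the known horizon $T$ grows. We assume positive guarantees, sub-Gaussian rewards with means at most 1, and a unique best arm. We construct one policy whose cumulative regret and violation are both *exponentially small* in $T$ on every such feasible instance, even with zero feasibility gap. Its per-round errors remain $O(\sqrt{T\log T})$. We then prove lower bounds on the exponent. Consider $K$ arms with means in $[1/4,1]$, guarantees summing to at most $1/8$, and reward gap at least $\gamma\le 1/(20\log K)$. On this class, the optimal exponent is $\gamma^2/(1\vee\log\log K)^2$ up to universal constants. The corresponding exponent for identifying the best arm is only $\gamma^2/K$.

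## 1 INTRODUCTION

### 1.1 Preliminaries

In a standard bandit, every pull of a sub-optimal arm adds to the regret for good. Revenue guarantees change this. Each arm is owed a linear number of pulls, so a surplus on some trajectories can be offset by a deficit on others.

**Motivation** Baudry et al. (2024) introduced a phased greedy policy, P-SGOC, whose long-term violation tends to 0. Its long-term excess regret is asymptotically at most $24\sum_k\Delta_k/\mu_k^2$, a term that comes from the bias of a plug-in estimate of $1/\mu_k$. Their lower bounds concern only the per-round metrics. This leaves open whether a platform that promises expected revenues must pay anything for not knowing the means.

**Setting and notation** There are $K\ge2$ arms with known guarantees $\lambda_k>0$, where $\sum_k\lambda_k\le1$. At round $t$, the learner pulls an arm $A_t$ and observes an independent reward $r_t\sim\nu_{A_t}$. The vector $N(t)$ counts the pulls of each arm up to round $t$. A policy may be randomized and may depend on $\lambda$ and $T$.

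Arm $k$ has mean $\mu_k$ and is owed an expected revenue $\lambda_kT$. This amounts to a share $p_k^\star=\lambda_k/\mu_k$ of the pulls. The feasibility gap is $\rho=1-\sum_kp_k^\star$.

**Definition 1** (Instances). *An instance is a tuple $\nu$ of 1-sub-Gaussian distributions with means in $(0,1]$, with $\rho\ge0$, and with a unique best arm, denoted $\star$. It is Gaussian if $\nu_k=\mathcal N(\mu_k,1)$ for all $k$.*

Let $\Delta_k=\mu_\star-\mu_k$ and $\Delta=\min_{k\ne\star}\Delta_k$. The optimal allocation $g(\mu)$ gives $p_k^\star$ to each $k\ne\star$ and the rest to $\star$.

We also need the amount $\delta$ by which the sub-optimal means can drop before these arms require all the pulls. It is the unique solution in $(0,\min_k\mu_k)$ of
$$\sum_{k\ne\star}\frac{\lambda_k}{\mu_k-\delta}=1 .$$
It is positive even when $\rho=0$, and it satisfies $\delta\ge\min_k\mu_k-\sum_k\lambda_k$. We set
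$$L_K=1\vee\log\log K,\qquad d(\mu)=\frac\Delta2\wedge\delta,\qquad m(\mu)=\frac{\Delta^2}{L_K^2}\wedge\delta^2 .$$

We write $\|\cdot\|$ for the sup norm, $q=(1/K,\dots,1/K)$, and $z=x+iy$ for complex vectors. The constants $c,C,c_0,C_0,\dots$ are positive and universal.

**Evaluation** We use the metrics of Baudry et al. (2024).

**Definition 2.** *The long-term excess regret and violation are*
$$\mathcal R_T^{\rm LT}=\sum_k\Delta_k\big(\mathbb EN_k(T)-p_k^\star T\big)_+,\qquad \mathcal V_T^{\rm LT}=\sum_k\mu_k\big(p_k^\star T-\mathbb EN_k(T)\big)_+ .$$
*Their sum is denoted $\mathcal L_T$. The exponent of a policy $\pi$ on $\nu$ is $E_\pi(\nu)=\liminf_T-\frac1T\log\mathcal L_T$.*

Let $p_{k,t}$ be the probability of pulling $k$ at round $t$, given past actions and rewards. The per-round metrics are
$$\mathcal R_T=\sum_{k,t}\Delta_k\,\mathbb E(p_{k,t}-p_k^\star)_+,\qquad \mathcal V_T=\sum_{k,t}\mu_k\,\mathbb E(p_k^\star-p_{k,t})_+ .$$
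The definitions give
$$\mathcal L_T\le K\|\mathbb EN(T)-Tg(\mu)\|,\qquad \mathcal R_T+\mathcal V_T\le K\sum_t\mathbb E\|p_t-g(\mu)\|, \tag{1}$$
and conversely
$$|\mathbb EN_k(T)-p_k^\star T|\le\frac{\mathcal L_T}{\Delta_k\wedge\mu_k}\qquad\text{for }k\ne\star. \tag{2}$$

### 1.2 Comparison with the Literature

The closest result is Theorem 4 of Baudry et al. (2024), recalled above. It also assumes a known horizon, positive guarantees and means at most 1. It requires $\rho>0$, which we do not. It allows ties for the best arm, which we exclude.

Sinha (2023) proved $O(T^{3/4})$ long-term bounds for the same constraints. Ben Yahmed et al. (2025) study a contextual version under per-round metrics, where one metric is polylogarithmic and the other is of order $\sqrt T$. Degenne et al. (2018) show that free observations yield bounded regret in unconstrained bandits. We know of no earlier exponential upper bound on $\mathcal L_T$, nor of any lower bound at this scale.

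Exponential rates are familiar from fixed-budget best-arm identification. There, the worst-case exponent for gap $\gamma$ is of order $\gamma^2/K$ (Audibert et al., 2010; Carpentier and Locatelli, 2016). Those results concern a probability, whereas $\mathcal L_T$ is a bias, in which errors can cancel.

Several of our tools come from other areas.

- Bias reduction in the Fourier domain goes back to Kolmogorov; see Zhou and Li (2019).
- We use the Poisson product estimator (see Beskos et al., 2006) and a rarely executed, reweighted correction, as in Rhee and Glynn (2015).
- The link between bounded unbiased estimators and analyticity is known from Bernoulli factories (Nacu and Peres, 2005).
- The threshold terms in Lemma 1 were inspired by the robust polynomials of Sherstov (2013).
- Turning a plurisubharmonic weight into an approximation is a classical use of the estimates of Hörmander (1965).
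- Complex-analytic lower bounds appear in population recovery (Polyanskiy et al., 2017).

### 1.3 Outline and Contributions

Section 2 presents *Fourier-Debiased Covering* (FDC). Theorem 1 shows that its exponent is at least $c\,m(\mu)$ on every instance, with no knowledge of $\Delta$, $\delta$ or $\rho$. This bound does not deteriorate as the guarantees shrink, although sub-optimal arms are then sampled less and less.

Theorem 2 shows that no consistent policy has exponent above $Cd(\mu)^2$ throughout the $d(\mu)$-neighborhood of an instance, provided that its means are not too close to 1. Theorem 3 shows that the remaining factor $L_K^2$ is necessary in the worst case.

Table 1: Guarantees for a fixed instance and large $T$.

| | Long-term regret | Long-term violation | Allows $\rho=0$ |
|---|---|---|---|
| P-SGOC | $24\sum_k\Delta_k/\mu_k^2+o(1)$ | $o(1)$ | no |
| FDC | $e^{-cTm(\mu)}$ | $e^{-cTm(\mu)}$ | yes |

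All our results are asymptotic in $T$. FDC is built to locate the statistical limit, and we make no claim about its computational cost.

## 2 ALGORITHMS

FDC first replaces the optimal allocation by a smooth function. It then approximates this function by an entire one, which it realizes in expectation, frequency by frequency.

**Target allocation** For $j\in[K]$, let
$$\Omega_j=\Big\{x\in\mathbb R^K:\ 0<x_k<x_j<2\ \text{ for all }k\ne j,\quad\sum_{k\ne j}\lambda_k/x_k<1\Big\}.$$
These sets are disjoint, open, bounded, convex and nonempty. For an instance, the sup-norm distance from $\mu$ to the complement of $\Omega_\star$ is $d(\mu)$.

Define $g^j_k(z)=\lambda_k/z_k$ for $k\ne j$ and $g^j_j(z)=1-\sum_{k\ne j}\lambda_k/z_k$. Then $g(\mu)=g^\star(\mu)$.

Fix $\eta>0$. Let $Q_j$ be the compact convex set of points at distance at least $\eta$ from the complement of $\Omega_j$. We take $\eta$ small enough that every $Q_j$ has nonempty interior. Choose smooth functions $\chi_j:\mathbb R^K\to[0,1]$, compactly supported in $\Omega_j$ and equal to 1 near $Q_j$. Set
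$$\psi=q+\sum_j\chi_j\,(g^j-q).$$
The map $\psi$ is smooth and takes values in the simplex. All its coordinates are at least some $\kappa>0$ on all of $\mathbb R^K$. Moreover, $\psi(\mu)=g(\mu)$ whenever $d(\mu)\ge\eta$.

**Frequencies** Lemma 2 below supplies an integrable function $a_T:\mathbb R^K\to\mathbb C^K$ whose coordinates sum to zero. The policy aims at
$$F_T(\mu)=q+\operatorname{Re}\int a_T(\xi)e^{i\xi\cdot\mu}\,d\xi .$$
Call $\xi$ *low* if $\|\xi\|_1\le T^{1/4}$, and *high* otherwise. Let
$$w_T(\xi)=\|a_T(\xi)\|\,e^{128\|\xi\|_1^2/T},\qquad W_T=\int_{\rm high}w_T(\xi)\,d\xi .$$
Let $\Xi$ be the law with density $w_T/W_T$ on the high frequencies. If $W_T=0$, take any law on them and set $Y^{\rm hi}=0$ below. Define the known vector
$$b=q+(T-1)\,\mathbb E_{\xi\sim\Xi}\big[(|\xi_k|/\|\xi\|_1)_k\big].$$
Finally, let $n=\beta T$, where $0<\beta\le\kappa^2/16$ is small enough that $(4eK\beta/\kappa)^{\kappa/4}\le e^{-1}$.

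**Algorithm 1** FDC($\eta$)

*With probability $1/T$, run the correction branch:*

1. Draw $\xi\sim\Xi$ and, independently, $M\sim\text{Poisson}(T/4)$.
2. In rounds $1,\dots,T-1$, draw arms independently with probabilities $|\xi_k|/\|\xi\|_1$.
3. If $M\ge T$ or $\sum_{t<T}r_t^2>16T$, *abort*.
4. Draw the last arm from $q+T^2Y^{\rm hi}$, where
$$Y^{\rm hi}=\frac{W_T}{w_T(\xi)}\operatorname{Re}\big(a_T(\xi)\Pi\big),\qquad \Pi=\prod_{t\le M}\Big(1+\frac{4i\|\xi\|_1\operatorname{sign}(\xi_{A_t})\,r_t}{T}\Big).$$

*Otherwise, run the main branch:*

1. For $t\le\kappa T/4$, draw $A_t\sim\psi(\bar\mu_t)$. Here $\bar\mu_t$ is the vector of empirical means, with 0 for unsampled arms.
2. Draw independent $M_k\sim\text{Poisson}(n)$. If $\sum_kM_k>\kappa T/4$, *abort*.
3. Pull each arm $k$ until it has at least $M_k$ rewards $X_{k,1},X_{k,2},\dots$ in total. If $\sum_k\sum_{l\le M_k}X_{k,l}^2>16T$, *abort*.
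4. Compute
$$\Pi(\xi)=\prod_k\prod_{l\le M_k}\Big(1+\frac{i\xi_kX_{k,l}}n\Big),\qquad Y^{\rm lo}=q+\operatorname{Re}\int_{\rm low}a_T(\xi)\Pi(\xi)\,d\xi,\qquad D=\frac{TY^{\rm lo}-b/T}{1-1/T}.$$
5. Let $N'$ be the current counts. Draw all remaining arms independently from $(D-N')/(T-\|N'\|_1)$.

To *abort* means to play $q$ until the end.

Lemma 3 checks that all these vectors are probability distributions for large $T$. The policy FDC runs FDC($\eta_T$) for a sequence $\eta_T$ that decreases slowly to 0, specified in Appendix B.1.

The correction branch can devote almost the whole horizon to the arms that matter for one frequency. Its expected exploration counts are known in advance, so the main branch repays them exactly through the term $b/T$.

## 3 THEORETICAL RESULTS

### 3.1 Auxiliary Results

Recall that a continuous function on an open subset of $\mathbb C^K$ is *plurisubharmonic* (psh) if it is subharmonic on every complex line. The dependence on $K$ in our upper bound comes from the following construction.

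**Lemma 1** (A weight that detects a clear winner). *There is a continuous psh function $U$ on $\mathbb C^{K-1}$ such that:*

- *(a) $U(z)\le C_0\|y\|^2$ everywhere;*
- *(b) $U(z)\ge0$ if $\max_kx_k\le0$;*
- *(c) $U(x)\le-\gamma^2/(C_0L_K^2)$ if $x$ is real and one of its coordinates exceeds both 0 and all the other coordinates by at least $\gamma>0$.*

In the next two lemmas, $\eta$ is fixed. The constants in $O(\cdot)$ may depend on $K$, $\lambda$ and $\psi$, but not on $T$ or on the instance. We write $\psi(x)-q=\int a_\infty(\xi)e^{i\xi\cdot x}d\xi$, where $a_\infty$ is a Schwartz function.

**Lemma 2** (Entire approximation). *The functions $a_T$ can be chosen so that:*

- *(i) $\int_{\rm low}(1+\|\xi\|_1)\,\|a_T-a_\infty\|\,d\xi\to0$;*
- *(ii) $W_T=O(T^{-4})$;*
- *(iii) $\|F_T(\mu)-g(\mu)\|=O(e^{-c_1Tm(\mu)})$ on all instances with $d(\mu)\ge2\eta$.*

**Lemma 3** (Realization). *For large $T$, FDC($\eta$) is well defined. On every instance, it satisfies*
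$$\|\mathbb EN(T)-TF_T(\mu)\|=O(Te^{-T/4}),$$
$$\sum_{t\le T}\mathbb E\|p_t-\psi(\mu)\|=O\big(\sqrt T+T\|F_T(\mu)-\psi(\mu)\|\big).$$

The three lemmas are proved in Appendix A.

### 3.2 Upper Bounds

**Theorem 1** (Upper bounds for FDC). *FDC depends only on $\lambda$ and $T$. For every instance, there is a horizon $T_0=T_0(\lambda,\mu)$ such that for all $T\ge T_0$,*
$$\mathcal R_T^{\rm LT}+\mathcal V_T^{\rm LT}\le\exp\Big(-cT\Big(\frac{\Delta^2}{L_K^2}\wedge\delta^2\Big)\Big)\qquad\text{and}\qquad\mathcal R_T+\mathcal V_T\le\sqrt{T\log T}.$$

The second bound has the same order in $T$ as the per-round guarantee of the greedy policy SGOC of Baudry et al. (2024).

**Remark 1** (The regret can be far smaller than the probability of a gross mistake). Take $K=2$, $\lambda_1\le1/64$ and $\lambda_2\le1/16$. Consider the Gaussian instances $\mu=(3/4,1/2)$ and $\mu'=(1/4,1/2)$, and any policy with $\mathcal L_T=o(T)$ on $\mu'$.

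By (2), $\mathbb E_{\mu'}N_1(T)=(4\lambda_1+o(1))T$. Hence the event $\{N_1(T)\le T/4\}$ eventually has probability at least $1/2$ under $\mu'$. The Kullback–Leibler divergence of the trajectory law under $\mu'$ from that under $\mu$ is $(\lambda_1/2+o(1))T$. By data processing, the same event has probability at least $e^{-(\lambda_1+o(1))T}$ under $\mu$.

On this event, the best arm receives at most a quarter of the pulls, although its optimal share is at least $7/8$. Yet FDC has $\mathcal L_T\le e^{-cT/16}$ on $\mu$ for large $T$, however small $\lambda_1$ is. Theorem 1 therefore cannot be obtained by making mistakes unlikely. They have to be cancelled.

### 3.3 Lower Bounds

A policy can be tuned to a given instance, so lower bounds must involve a set of instances. Call a policy *consistent* if $\mathcal L_T=o(T)$ on every Gaussian instance.

**Theorem 2** (Local lower bound). *Let $\pi$ be consistent. Let $\mu$ be the mean vector of an instance with $\mu_\star+2d(\mu)\le1$. Then there is a Gaussian instance $\mu'$ such that*
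$$\|\mu'-\mu\|\le d(\mu),\qquad d(\mu')\ge d(\mu)/2,\qquad E_\pi(\mu')\le C\,d(\mu)^2 .$$

Around every such instance, Theorem 1 is thus optimal up to a factor $O(L_K^2)$. It is optimal up to a universal constant when $\delta\le\Delta/L_K$. The next theorem shows that the factor $L_K^2$ cannot be removed.

**Theorem 3** (Minimax exponent). *Assume $\sum_k\lambda_k\le1/8$ and $0<\gamma\le1/(20\log K)$. Let $\mathcal C_\gamma$ be the set of instances with means in $[1/4,1]$ and $\Delta\ge\gamma$. Then*
$$c\,\frac{\gamma^2}{L_K^2}\ \le\ \sup_\pi\inf_{\nu\in\mathcal C_\gamma}E_\pi(\nu)\ \le\ C\,\frac{\gamma^2}{L_K^2}.$$
*FDC attains the left bound without knowing $\gamma$. The right bound holds even for policies that know $\gamma$ and know that the rewards are Gaussian.*

The iterated logarithm comes from records. Perturb the means one after another by independent variables with exponential tails of scale $\varepsilon$. About $\log K$ records occur, and one of them typically beats its predecessor by order $\varepsilon\log\log K$. The proof shows that, through complex values of the means, all these perturbations together cost only $O(\varepsilon^2)$ in the exponent.

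## CONCLUSION

With positive guarantees and a unique best arm, the constant long-term regret of P-SGOC can be replaced by an exponentially small one. Under the conditions of Theorem 3, the best worst-case exponent is of order $\gamma^2/L_K^2$.

This accuracy holds in expectation and relies on cancellations between trajectories. By Remark 1, it should not be read as a comparable guarantee on each run. We leave open the size of the smallest possible $T_0$, the case of tied best arms, and whether an anytime policy can reach the same exponent.

## A TECHNICAL LEMMAS

We rely on three classical results.

**(H)** (Hörmander, 1965, Theorem 2.2.1′.) Suppose that $\Phi-\|z\|_2^2$ is psh on $\mathbb C^K$. Let $f$ be a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\Phi}<\infty$. Then there is a function $w$ with $\bar\partial w=f$ and $\int|w|^2e^{-\Phi}\le2\int|f|^2e^{-\Phi}$.

**(PW)** (Stein and Weiss, 1971, Chapter III, §2.) Let $H$ be entire and square integrable on every tube $\{\|y\|\le r\}$. Then $H(z)=\int a(\xi)e^{i\xi\cdot z}d\xi$, where $a(\xi)e^{-\xi\cdot y}\in L^1\cap L^2$ for every $y$. The usual hypothesis, a locally uniform $L^2$ bound on the slices $y=\text{const}$, follows from ours by the mean value inequality.

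**(HM)** (Ransford, 1995, §4.3.) Let $f$ be entire and bounded on a planar domain that is either bounded or a strip. Then $\log|f(t_0)|$ is at most the average of $\log|f|$ under the harmonic measure of the domain seen from $t_0$.

We also use a gluing operation. Let $A$ be continuous and psh on an open set. Let $S$ be a relatively closed subset, with $A\ge0$ on its relative boundary. Define $[A]_S$ to be $A\vee0$ on $S$ and $A$ elsewhere.

The function $[A]_S$ is continuous and psh. Only boundary points of $S$ need checking. There $[A]_S=A$, while $[A]_S\ge A$ everywhere, so the sub-mean inequality is inherited from $A$.

### A.1 Proof of Lemma 1

**A function of one variable** Let $\varphi(\zeta)=-\operatorname{Re}\sinh^6\zeta$ for $\zeta=x+iy\in\mathbb C$. This function is harmonic, and
$$\varphi(x)=-\sinh^6x,\qquad\varphi(iy)=\sin^6y\ge0,\qquad\varphi(\zeta)\le(5|y|)^6\ \text{ for }|y|\le1/8. \tag{3}$$
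To prove the last bound, suppose $\varphi(\zeta)>0$. Then $\sinh\zeta$ makes an angle larger than $\pi/12$ with the real axis. Hence
$$|\sinh x|\le|\sinh\zeta|\le4|\operatorname{Im}\sinh\zeta|\le4|y|\cosh x\le\tfrac12\cosh x .$$
This forces $\cosh x\le2/\sqrt3$, and so $|\sinh\zeta|\le5|y|$.

**A single scale** We work on the tube $\{\|y\|<1/8\}\subset\mathbb C^{K-1}$. Let $J=\lceil\log K\rceil+2$. For $\theta=1,\dots,J$, define
$$B_\theta(z)=\Big[\max_k\varphi(z_k-\theta)\Big]_{\{\max_kx_k\le\theta\}} .$$
On the boundary of the gluing set, some $x_k$ equals $\theta$. The gluing is therefore valid by (3).

Let $\operatorname{lse}(z)=\log\sum_ke^{z_k}$, with the principal branch. The sum lies in the sector $\{|\arg|\le\|y\|\}$ and is nonzero. Thus $\operatorname{lse}$ is holomorphic, with
$$|\operatorname{Im}\operatorname{lse}(z)|\le\|y\|,\qquad\operatorname{Re}\operatorname{lse}(z)\le\max_kx_k+\log K .$$
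Define
$$B_0(z)=\big[\varphi(\operatorname{lse}(z)-J+1)\big]_{\{\operatorname{Re}\operatorname{lse}\le J-1\}},\qquad v_0=B_0+\frac1J\sum_{\theta=1}^JB_\theta .$$
The function $v_0$ is psh. Each $B_\theta$, including $B_0$, is at most $(5\|y\|)^6$, and is therefore nonpositive at real points. If $\max_kx_k\le1$, then $z$ lies in all the gluing sets, so $v_0(z)\ge0$.

Let $\alpha>0$ solve $\sinh^6\alpha=J$, and let $G=2\alpha+1$. Then $G\le CL_K$. Suppose that $x$ is real and that $x_j$ exceeds 0 and all other coordinates by at least $G$. We claim that $v_0(x)\le-1$.

- If $x_j\ge J$, then $\operatorname{lse}(x)\ge J$, so $B_0(x)\le-\sinh^61\le-1$.
- If $x_j<J$, choose an integer $\theta\in[x_j-\alpha-1,\,x_j-\alpha]$. Then $1\le\theta\le J$ and $x_j>\theta$. Every coordinate of $x$ is at distance at least $\alpha$ from $\theta$, so $B_\theta(x)\le-J$.

In both cases the remaining terms are nonpositive, which proves the claim.

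Now set $v=v_0\vee(16\|y\|-1)$ on the tube, and $v=16\|y\|-1$ outside it. Since $v_0\le2(5/8)^6<1/8$, the two formulas agree near the boundary of the tube. So $v$ is continuous and psh on $\mathbb C^{K-1}$, and
$$-1\le v(z)\le C\big(\|y\|^6\wedge\|y\|\big).$$
Moreover, $v\ge0$ when $\max_kx_k\le1$, and $v=-1$ at the real points of the claim.

**All scales** Define
$$U(z)=\sum_{l\in\mathbb Z}4^l\,v(2^{-l}z).$$
On a compact set, the terms are $O(2^l)$ in absolute value as $l\to-\infty$. They lie in $[0,O(2^{-4l})]$ as $l\to+\infty$. The series thus converges locally uniformly, and $U$ is continuous and psh.

For (a), use $v\le C\|y\|^6$ in the terms with $2^l\ge\|y\|$ and $v\le C\|y\|$ in the others, and sum the two geometric series. Property (b) holds term by term. For (c), all terms are nonpositive. The term with $2^l\le\gamma/G<2^{l+1}$ equals $-4^l\le-\gamma^2/(4G^2)$. ∎

### A.2 Proof of Lemma 2

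**The weight** For $e\in\mathbb R^K$, let $\sigma_j(e)=\max_{x\in Q_j}e\cdot x$. Define
$$P_j^0(z)=\max_{\|e\|_1=1}\Big(-\operatorname{Re}\big(\sigma_j(e)-e\cdot z\big)^2\Big)=\max_{\|e\|_1=1}\Big((e\cdot y)^2-(\sigma_j(e)-e\cdot x)^2\Big).$$
This function is continuous, psh and at most $\|y\|^2$. It is nonnegative when $x\in\partial Q_j$, as one sees by choosing a supporting hyperplane at $x$. We may therefore set
$$P_j=[P^0_j]_{\{x\notin\operatorname{int}Q_j\}},\qquad u(z)=\max_j\Big\{P_j(z)+U\big((z_k-z_j)_{k\ne j}\big)\Big\}.$$
The function $u$ is continuous and psh. By Lemma 1(a) and (b),
$$u(z)\le(1+4C_0)\|y\|^2,\qquad u(z)\ge0\ \text{ if }x\in\bigcup_j(\Omega_j\setminus Q_j). \tag{4}$$

Consider an instance with $d(\mu)\ge2\eta$. At real points, $P_j$ and $U$ are nonpositive. The ball of radius $d(\mu)-\eta$ around $\mu$ lies in $Q_\star$, so $P_\star(\mu)\le-d(\mu)^2/4$. For $j\ne\star$, Lemma 1(c) applies to $(\mu_k-\mu_j)_{k\ne j}$ with $\gamma=\Delta$. Hence
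$$u(\mu)\le-c_2\,m(\mu). \tag{5}$$

**An entire function** Let $\ell=K+8$. Using multi-indices $I$, extend $\psi-q$ to $\mathbb C^K$ by
$$\sum_j\tilde\chi_j(z)\big(g^j(z)-q\big),\qquad\text{where}\quad\tilde\chi_j(z)=\sum_{|I|\le\ell}\partial^I\chi_j(x)\frac{(iy)^I}{I!}.$$
Let $h$ be one coordinate of this extension.

When $x\in\operatorname{supp}\chi_j$, the function $g^j$ is holomorphic, and it and each of its derivatives are bounded uniformly in $y$. In $\bar\partial\tilde\chi_j$, all terms of degree less than $\ell$ in $y$ cancel. Thus $|\bar\partial h|=O(\|y\|^\ell)$. Also, $\bar\partial h$ vanishes unless $x$ belongs to the bounded set $\bigcup_j(\Omega_j\setminus Q_j)$.

Set
$$B=4+8C_0,\qquad s=\frac T{1024B},\qquad\Phi=2s\Big(u+\frac{\|y\|_2^2}K\Big).$$
By (4), $\Phi\le Bs\|y\|^2$ and $\int|\bar\partial h|^2e^{-\Phi}=O(T^{-\ell})$. Since $2\|y\|_2^2-\|z\|_2^2$ is pluriharmonic, (H) applies as soon as $s\ge K$. It gives a function $w$ such that $H=h-w$ is entire and
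$$\int|H-h|^2e^{-Bs\|y\|^2}\le\int|H-h|^2e^{-\Phi}=O(T^{-\ell}). \tag{6}$$

By (PW), $H(z)=\int a(\xi)e^{i\xi\cdot z}d\xi$. We do this for each coordinate, and define $a_T$ as the orthogonal projection of the resulting vector onto the vectors with zero sum. This projection fixes $\psi-q$ and $a_\infty$. It therefore suffices to prove the three estimates for $a$ and $H$.

**Proof of (iii)** On instances with $d(\mu)\ge2\eta$, the quantity $m(\mu)$ is bounded away from zero. By (5) and the uniform continuity of $u$ on compact sets, there is a radius $r<\eta$, independent of $\mu$ and $T$, such that $\Phi\le-c_2s\,m(\mu)$ on the polydisc of radius $r$ around $\mu$.

On this polydisc, $h$ is a coordinate of $g^\star-q$, so $H-h$ is holomorphic. The mean value inequality and (6) give $|H(\mu)-h(\mu)|^2=O(e^{-c_2s\,m(\mu)})$. Since $s/T$ is universal, this proves (iii).

**Proof of (ii)** Write $h(x+iy)=\int\hat h(\xi,y)e^{i\xi\cdot x}d\xi$. Integration by parts gives, for every $p$,
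$$|\hat h(\xi,y)|=O\big((1+\|y\|)^\ell(1+\|\xi\|_1)^{-p}\big). \tag{7}$$
By Plancherel's identity, (6) becomes
$$\iint\big|a(\xi)e^{-\xi\cdot y}-\hat h(\xi,y)\big|^2e^{-Bs\|y\|^2}\,d\xi\,dy=O(T^{-\ell}). \tag{8}$$
By (7), the contribution of $\hat h$ at high frequencies is $O(T^{-\ell})$. Therefore
$$\int_{\rm high}|a(\xi)|^2\Big(\int e^{-2\xi\cdot y-Bs\|y\|^2}dy\Big)d\xi=O(T^{-\ell}).$$

Let $t=\|\xi\|_1/(2Bs)$. Restrict the inner integral to the cube where each $y_k$ has the sign of $-\xi_k$ and $|y_k|\in[t,t+s^{-1/2}]$. On this cube, the exponent is at least
$$2t\|\xi\|_1-2Bst^2-2B=\frac{512\|\xi\|_1^2}T-2B .$$
The cube has volume $s^{-K/2}$, so
$$\int_{\rm high}|a|^2e^{512\|\xi\|_1^2/T}\,d\xi=O(T^{K/2-\ell}).$$
We also have $\int e^{-256\|\xi\|_1^2/T}d\xi=O(T^{K/2})$. The Cauchy–Schwarz inequality now gives
$$\int_{\rm high}|a|\,e^{128\|\xi\|_1^2/T}\,d\xi=O(T^{(K-\ell)/2})=O(T^{-4}).$$

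**Proof of (i)** By (8), there is a point $y_T$ with $\|y_T\|\le s^{-1/2}$ and
$$\int\big|a(\xi)e^{-\xi\cdot y_T}-\hat h(\xi,y_T)\big|^2d\xi=O(T^{K/2-\ell}).$$
At low frequencies, $|\xi\cdot y_T|=O(T^{-1/4})$. By Cauchy–Schwarz,
$$\int_{\rm low}(1+\|\xi\|_1)\,\big|a(\xi)-e^{\xi\cdot y_T}\hat h(\xi,y_T)\big|\,d\xi=O\big(T^{1/4+K/8+K/4-\ell/2}\big)=o(1).$$
By (7) and dominated convergence, we may replace $e^{\xi\cdot y_T}\hat h(\xi,y_T)$ by $\hat h(\xi,0)$ at a cost $o(1)$. The latter is the corresponding coordinate of $a_\infty$. ∎

### A.3 Proof of Lemma 3

**Two facts** Let $M\sim\text{Poisson}(\theta)$ be independent of i.i.d. real, square integrable variables $Z_l$. The Poisson generating function gives
$$\mathbb E\prod_{l\le M}\Big(1+\frac{iZ_l}\theta\Big)=e^{i\mathbb EZ},\qquad\mathbb E\Big|\prod_{l\le M}\Big(1+\frac{iZ_l}\theta\Big)\Big|^2=e^{\mathbb EZ^2/\theta}. \tag{9}$$

Next, any reward $X$ satisfies $\mathbb EX^2\le2$ and
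$$\mathbb Ee^{X^2/8}\le e^{1/4}\,\mathbb Ee^{(X-\mathbb EX)^2/4}\le e^{1/4}\sqrt2\le2 .$$
So the squares of at most $T$ independent rewards sum to more than $16T$ with probability at most $2^Te^{-2T}\le e^{-T}$.

For the analysis, we extend the i.i.d. sequences $(A_t,r_t)_{t<T}$ of the correction branch and $(X_{k,l})_l$ of the main branch indefinitely. Then $Y^{\rm hi}$, $Y^{\rm lo}$ and $D$ are defined even when the policy aborts. We split $F_T=F^{\rm lo}+F^{\rm hi}$ by frequency, with $q$ included in $F^{\rm lo}$. In the next two paragraphs, expectations are conditional on the branch.

**Correction branch** Given $\xi$, the variables $Z_t=\|\xi\|_1\operatorname{sign}(\xi_{A_t})r_t$ are i.i.d. They have mean $\xi\cdot\mu$ and second moment at most $2\|\xi\|_1^2$. By (9),
$$\mathbb EY^{\rm hi}=F^{\rm hi}(\mu),\qquad\mathbb E\|Y^{\rm hi}\|^2\le W_T^2 .$$

If the branch does not abort, the inequality $|1+it|\le e^{t^2/2}$ gives $|\Pi|\le e^{128\|\xi\|_1^2/T}$. Hence $\|T^2Y^{\rm hi}\|\le T^2W_T\to0$. The coordinates of $Y^{\rm hi}$ sum to zero, so $q+T^2Y^{\rm hi}$ is a distribution for large $T$.

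We have $\mathbb P(M\ge T)\le e^{(e-1)T/4-T}\le e^{-T/2}$, so the branch aborts with probability at most $2e^{-T/2}$. By Cauchy–Schwarz,
$$\mathbb E[N(T)\mid\text{correction}]=b+T^2F^{\rm hi}(\mu)+O(e^{-T/4}). \tag{10}$$

**Main branch** By (9), $\mathbb E\Pi(\xi)=e^{i\xi\cdot\mu}$. At low frequencies,
$$\mathbb E|\Pi(\xi)-e^{i\xi\cdot\mu}|^2\le e^{2\|\xi\|_1^2/n}-1=O(\|\xi\|_1^2/T).$$
Minkowski's inequality and Lemma 2(i) give
$$\mathbb EY^{\rm lo}=F^{\rm lo}(\mu),\qquad\mathbb E\|Y^{\rm lo}-F^{\rm lo}(\mu)\|^2=O(1/T). \tag{11}$$

Suppose that the branch does not abort. Let $\hat x_k=\frac1n\sum_{l\le M_k}X_{k,l}$. Since $|(1+it)e^{-it}-1|\le t^2/2$, we have at all low frequencies
$$|\Pi(\xi)-e^{i\xi\cdot\hat x}|\le\exp\big(8T^{3/2}/n^2\big)-1=o(1).$$
With Lemma 2(i), this gives $Y^{\rm lo}=\psi(\hat x)+o(1)$, uniformly over all non-aborting outcomes. So for large $T$, we have $D_k\ge\kappa T/2\ge\|N'\|_1\ge N'_k$. Also $\sum_kD_k=T$, because $\sum_kb_k=T$. Step 5 therefore uses a distribution, and the conditional expectation of the final counts is $D$.

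The Poisson Chernoff bound and the choice of $\beta$ give
$$\mathbb P\Big(\sum_kM_k>\kappa T/4\Big)\le(4eK\beta/\kappa)^{\kappa T/4}\le e^{-T}.$$
The branch thus aborts with probability at most $2e^{-T}$. By (11) and Cauchy–Schwarz,
$$\mathbb E[N(T)\mid\text{main}]=\frac{TF^{\rm lo}(\mu)-b/T}{1-1/T}+O(Te^{-T/2}). \tag{12}$$
Averaging (10) and (12) with weights $1/T$ and $1-1/T$ cancels $b$. This proves the first bound.

**Per-round error** By Jensen's inequality, it suffices to bound the error of the sampling distributions conditional also on the internal randomization. The correction branch and the aborts contribute $O(1)$ in total.

In Step 1 of the main branch, each arm has probability at least $\kappa$ in every round. So $\mathbb P(N_k(t)<\kappa t/2)\le e^{-\kappa t/8}$. Doob's inequality for the reverse martingale of sample means gives
$$\mathbb E\sup_{l\ge l_0}\Big|\frac{X_{k,1}+\dots+X_{k,l}}l-\mu_k\Big|\le\frac2{\sqrt{l_0}} .$$
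Since $\psi$ is bounded and Lipschitz, round $t$ contributes $O(t^{-1/2})$. Step 1 thus contributes $O(\sqrt T)$.

After Step 1, each arm has at least $\kappa^2T/8-1$ samples, except with exponentially small probability. As $n\le\kappa^2T/16$, Step 3 has expected length $O(1)$. Adding the martingale fluctuations of the counts, we get
$$\mathbb E\big\|N'-\|N'\|_1\psi(\mu)\big\|=O(\sqrt T).$$

Finally, the total error in Step 5 is at most
$$\|D-T\psi(\mu)\|+\big\|N'-\|N'\|_1\psi(\mu)\big\| .$$
By (11) and $\|F^{\rm hi}\|\le W_T$, its expectation is $O(\sqrt T+T\|F_T(\mu)-\psi(\mu)\|)$. ∎

### A.4 Tools for the lower bounds

**Lemma 4** (Complex means). *For any policy and horizon, the map $\mu\mapsto\mathbb E_\mu N_k(T)/T$ under Gaussian rewards extends to an entire function $\bar N_k$ on $\mathbb C^K$. It satisfies $|\bar N_k(z)|\le e^{T\|y\|^2/2}$.*

*Proof.* Set
$$\bar N_k(z)=\mathbb E_0\Big[\frac{N_k(T)}T\prod_{t\le T}e^{z_{A_t}r_t-z_{A_t}^2/2}\Big].$$
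This function is entire by dominated convergence. For real $z$, the product is the likelihood ratio of the trajectory. For complex $z$, its modulus is the likelihood ratio at $x$ multiplied by $\exp(\sum_ty_{A_t}^2/2)\le e^{T\|y\|^2/2}$. ∎

**Lemma 5** (Two-constants inequality). *For each $t_0\in\{i,4\}\cup[-2,-1]$, there is a measure $\omega_{t_0}$ on $[0,1]$, with mass in $[c_0,1]$, that has the following property. If $f$ is entire and $|f|\le A$ on $\{|t|\le5\}$, where $A\ge1$, then*
$$\log|f(t_0)|\le\int\log|f|\,d\omega_{t_0}+\log A .$$

*Proof.* Apply (HM) in the slit disc $\{|t|<5\}\setminus[0,1]$. Let $\omega_{t_0}$ be the part of the harmonic measure carried by the slit. Its mass is a positive harmonic function of $t_0$, so it is bounded below on the stated compact set. ∎

## B PROOF OF THEOREMS 1–3

### B.1 Proof of Theorem 1

Fix $\eta$, and let $c=\frac12(c_1\wedge\frac14)$. Consider the instances with $d(\mu)\ge2\eta$. On them, $\psi(\mu)=g(\mu)$ and $m(\mu)\le1$. By (1), Lemma 2(iii) and Lemma 3, FDC($\eta$) satisfies
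$$\mathcal L_T=O\big(Te^{-2cTm(\mu)}\big),\qquad\mathcal R_T+\mathcal V_T=O(\sqrt T),$$
uniformly over these instances. Since $m(\mu)$ is bounded away from zero on them, there is a horizon $T(\eta)$ beyond which both bounds of the theorem hold for all of them.

For all large integers $l$, choose a strictly increasing sequence $T_l\ge T(1/l)$. It depends only on $\lambda$. Let FDC run FDC($1/l$) when $T_l\le T<T_{l+1}$, and play uniformly for smaller horizons. Every instance satisfies $d(\mu)\ge2/l$ for all large $l$, which concludes the proof. ∎

### B.2 Proof of Theorem 2

Write $d=d(\mu)$. In this proof, the constants in $O(\cdot)$ may depend on $\lambda$ and $\mu$. We construct a complex line $z(t)$, entire functions $f_T$, and a point $t_0$ with $\liminf_T|f_T(t_0)|>0$.

**Case $d=\Delta/2$** Let $j$ be a second-best arm, and let $z(t)$ be obtained from $\mu$ by adding $td$ to coordinate $j$. Set
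$$f_T(t)=z_j(t)\,\bar N_j(z(t))-\lambda_j,\qquad t_0=4 .$$
We have $z_j(4)=\mu_\star+2d\le1$. So $z(4)$ is an instance with best arm $j$, and its feasibility gap $\rho'$ is positive. By consistency and (2), $f_T(4)\to z_j(4)\rho'>0$.

**Case $d=\delta<\Delta/2$** Let $z(t)=\mu+td\,(1,\dots,1)$, and set
$$f_T(t)=\Big(\prod_{k\ne\star}z_k(t)\Big)\sum_{k\ne\star}\Big(\frac{\lambda_k}{z_k(t)}-\bar N_k(z(t))\Big).$$
Choose $t_0\in[-2,-1)$ close enough to $-1$ that all the $z_k(t_0)$ are positive. By the definition of $\delta$, we have $\sum_{k\ne\star}\lambda_k/z_k(t_0)>1$. On the other hand, $\sum_{k\ne\star}\bar N_k\le1$ at every real point. So $f_T(t_0)$ is bounded below by a positive constant.

**Conclusion** In both cases, for $t\in[0,1]$, the vector $z(t)$ is an instance with best arm $\star$. It satisfies $\|z(t)-\mu\|\le d$ and $d(z(t))\ge d/2$. By (2),
$$\liminf_T-\tfrac1T\log|f_T(t)|\ge E_\pi(z(t)).$$

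By Lemma 4, $|f_T|=O(e^{25Td^2/2})$ on $\{|t|\le5\}$. Lemma 5 then gives
$$\limsup_T\int-\tfrac1T\log|f_T|\,d\omega_{t_0}\le\tfrac{25}2d^2 .$$
Since $|f_T|=O(1)$ on $[0,1]$, the integrands are bounded below and Fatou's lemma applies. Hence some $t\in[0,1]$ satisfies $E_\pi(z(t))\le25d^2/(2c_0)$. ∎

### B.3 Proof of Theorem 3

Every mean vector in $[1/4,1]^K$ has $\rho\ge1/2$. On $\mathcal C_\gamma$, we have $\delta\ge1/8\ge\gamma$, so Theorem 1 gives the left inequality.

For the right inequality, fix a policy $\pi$. We may assume that $\mathcal L_T=o(T)$ on all Gaussian instances of $\mathcal C_\gamma$, since otherwise one of them has exponent 0. Let
$$\mu^0=\big(\tfrac12+2\gamma,\tfrac12,\dots,\tfrac12\big).$$

We have $d(\mu^0)=\gamma$. The first case of the proof of Theorem 2, applied to $\mu^0$, uses only instances of $\mathcal C_\gamma$. It yields one with exponent at most $C\gamma^2$. This settles all $K$ below any universal constant, so we now assume that $K$ is large. Set
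$$\Lambda=\tfrac12\log\log K\ge2\pi,\qquad\sigma=\frac{2\gamma}\Lambda,\qquad\varepsilon=\frac{\pi\sigma}2\le\frac\gamma2 .$$

**Harmonic measure of a strip** Seen from the point $1/2$, the harmonic measure of $\{|\operatorname{Im}\zeta|<\varepsilon\}$ is the law of $\frac12+\sigma S\pm i\varepsilon$. The sign is uniform, and $S$ is independent of it, with density $1/(\pi\cosh s)$. This follows by mapping the strip to a half-plane with $\zeta\mapsto e^{(\zeta-1/2)/\sigma}$. For $s\ge0$,
$$\tfrac12e^{-s}\le\mathbb P(S>s)=\tfrac2\pi\arctan(e^{-s})\le\tfrac2\pi e^{-s}. \tag{13}$$
Let $\zeta_k=\frac12+\sigma S_k\pm i\varepsilon$, for $k\ge2$, be independent copies. Set $S_1=\Lambda$, so that $\mu_1^0=\frac12+\sigma S_1$.

**A clear record** Call $k\ge2$ a *record* if $S_k>\max_{j<k}S_j$. Call it a *clear record* if the difference exceeds $\Lambda$.

By (13), each successive record is clear with conditional probability at least $\frac\pi4e^{-\Lambda}$. Let $R=\lceil2e^\Lambda\rceil$. The probability that none of the first $R$ records is clear is at most $e^{-\pi/2}<1/4$.

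Suppose that some $k\le K$ has $S_k>(R+1)\Lambda$, and that no clear record occurs by time $K$. The running maximum starts at $\Lambda$ and grows by at most $\Lambda$ at each record. So more than $R$ records have occurred, and none of them is clear. It follows that
$$\mathbb P(\text{no clear record by time }K)\le\frac14+\exp\Big(-\frac{K-1}2\,e^{-(R+1)\Lambda}\Big).$$
The last term tends to 0, because $(R+1)\Lambda=O(\sqrt{\log K}\log\log K)=o(\log K)$. By (13), we also have $\max_{2\le k\le K}|S_k|\le2\log K$ with probability $1-O(1/K)$.

Let $\mathcal G$ be the event that this last bound holds and that a clear record occurs by time $K$. For $K$ above a universal constant, $\mathbb P(\mathcal G)\ge1/2$.

Let $\tau$ be the first clear record, or $K$ if there is none by then. Define
$$Z=\big(\mu_1^0,\zeta_2,\dots,\zeta_\tau,\tfrac12,\dots,\tfrac12\big).$$
On $\mathcal G$, consider the real vectors $\operatorname{Re}Z+t\operatorname{Im}Z$ for $t\in[0,1]$.

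- Their first coordinate is $\mu^0_1$.
- Their other coordinates are within $2\sigma\log K+\varepsilon\le1/4$ of $1/2$.
- Their best arm is $\tau\ne1$, with gap at least $\sigma\Lambda-2\varepsilon\ge\gamma$.

They are therefore instances of $\mathcal C_\gamma$ in which arm 1 is sub-optimal.

**Propagation** Let $f_T(z)=\bar N_1(z)-\lambda_1/\mu_1^0$. By Lemma 4, $|f_T(z)|\le2e^{T\|y\|^2/2}$. Arm 1 is the best arm of $\mu^0$, so by (2), $f_T(\mu^0)$ converges to the feasibility gap of $\mu^0$. This gap is at least $1/2$.

Starting from $\mu^0$, replace the coordinates $k=2,3,\dots$ by $\zeta_k$ one at a time, and stop at $\tau$. The event $\{\tau\ge k\}$ depends only on $\zeta_2,\dots,\zeta_{k-1}$. By (HM) in the variable $z_k$, no replacement decreases the conditional expectation of $\log|f_T|$. Hence
$$\log|f_T(\mu^0)|\le\mathbb E\log|f_T(Z)| .$$

Let $A=2e^{25T\varepsilon^2/2}$. Outside $\mathcal G$, we use $|f_T(Z)|\le A$. On $\mathcal G$, we apply Lemma 5 to $t\mapsto f_T(\operatorname{Re}Z+t\operatorname{Im}Z)$, with $t_0=i$. This gives
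$$\log|f_T(\mu^0)|\le\int\log|f_T|\,d\mathsf Q+\log A ,$$
where $\mathsf Q$ is the image of $\mathbb P|_{\mathcal G}\otimes\omega_i$ under the map $(Z,t)\mapsto\operatorname{Re}Z+t\operatorname{Im}Z$. The measure $\mathsf Q$ does not depend on $T$, and its mass is at least $c_0/2$.

The measure $\mathsf Q$ is carried by instances $\mu\in\mathcal C_\gamma$ in which arm 1 is sub-optimal and has mean $\mu_1^0$. At such instances, $|f_T(\mu)|\le1$, and (2) gives
$$\liminf_T-\tfrac1T\log|f_T(\mu)|\ge E_\pi(\mu).$$
By Fatou's lemma, $\int E_\pi\,d\mathsf Q\le25\varepsilon^2/2$. Some Gaussian instance of $\mathcal C_\gamma$ therefore satisfies
$$E_\pi(\mu)\le\frac{25\varepsilon^2}{c_0}=\frac{100\pi^2}{c_0}\cdot\frac{\gamma^2}{(\log\log K)^2}.$$
∎
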